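# Symmetric Training Sets, Symmetric Kernels, and the Exact Limit of Their Equivalence for Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pairwise Support Vector Machine can be trained on both orders of every pair, or on one order with a symmetrized kernel. Brunner, Fischer, Luig, and Thies proved that the two approaches agree for the hinge loss. We determine exactly how far this agreement extends beyond convexity. For every compact group, invariant kernel, and training set we give a formula for a critical curvature $\mu^*\in(0,\infty]$. The approaches have the same optimal value for all losses of curvature at least $-\mu$ if and only if $\mu\le\mu^*$. We compute $\mu^*$ for direct sum kernels, for a class of tensor kernels, and asymptotically for Gaussian kernels on data with independent coordinates. For another class of kernels, every loss is admissible. Finally, we obtain the sharp spectral condition for each individual continuous margin loss.

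**Keywords.** Pairwise Support Vector Machines, Symmetric Kernels, Data Augmentation, Nonconvex Losses, Convex Order

**Mathematics Subject Classification 2020:** 68T10, 90C26, 46E22, 60E15

# 1 Introduction

A pairwise classifier decides whether two examples share a class, and its answer should not depend on their order. One can encourage this by training on both orders, or enforce it by symmetrizing the kernel. Brunner et al. [2011, Theorem 11] showed that, for an order invariant kernel, the two resulting Support Vector Machines (SVMs) have the same decision function up to the bias [see also Brunner et al., 2012]. A related comparison of strategies for unordered pairs is due to Hue and Vert [2010].

Gnecco [2016] extended the result to antisymmetry and to support vector regression. For more general groups, the analogous equivalence is known in kernel regression [Li et al., 2019, Mei et al., 2021]. Orbanz [2024] treats invariant minimizers of convex problems under amenable groups. All these results concern convex objectives.

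Less is known without convexity. Nordenfors et al. [2023] compare the equivariant stationary points of augmented and constrained neural networks, and show that augmentation can destabilize them. Duan and Montúfar [2025] prove that the global optima agree for rank constrained linear maps with the squared loss. Neither result decides whether the global optima of kernel machines agree for the sigmoid loss, the ramp loss [Collobert et al., 2006], or the misclassification loss.

We replace convexity by a condition that is both necessary and sufficient. To our knowledge, it is the first such condition. The idea is to compare a function with a random invariant function instead of its group average. The theorem of Brunner et al. is recovered as the case of curvature zero, now including the bias.

Section 2 states the two training problems. Section 3 introduces the critical curvature and proves the main result, Theorem 4. In Section 4 the critical curvature is evaluated for concrete kernels. Section 5 treats a single prescribed margin loss.

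# 2 Training Problems with Symmetry

Let $x_1,\dots,x_m\in\mathbb R^n$ be examples, and let $J$ be a nonempty set of index pairs $(i,j)$ with $i\le j$. We call $J$ *complete* if it contains all such pairs. Each $p=(i,j)\in J$ gives a training pair $z_p:=(x_i,x_j)$ with a label $y_p\in\{-1,1\}$. A pairwise kernel is *order invariant* if
$$K((u,v),(u',v'))=K((v,u),(v',u')).$$
For a standard kernel $k$ on $\mathbb R^n$, the basic examples are
$$K_\oplus:=k(u,u')+k(v,v'),\qquad K_\otimes:=k(u,u')\,k(v,v').$$

We work in a more general setting. A compact metrizable group $G$ with Haar probability measure $dg$ acts on a set $Z$, and $(z_p)_{p\in J}$ is a finite nonempty family in $Z$. The kernel $K$ on $Z$ has the reproducing kernel Hilbert space $H$ and satisfies $K(gz,gz')=K(z,z')$. We assume that the maps $g\mapsto K(gz,\cdot)\in H$ are continuous. In the *pairwise case*, $Z=\mathbb R^n\times\mathbb R^n$ and $G$ is generated by the exchange of the two examples.

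The group acts unitarily on $H$. Therefore, $P\omega(z):=\int\omega(gz)\,dg$ defines the orthogonal projection onto the subspace $\hat H$ of invariant functions. This subspace has the kernel
$$\hat K(z,z'):=\int K(gz,z')\,dg,$$
and its orthogonal complement $H_-$ has the kernel $K-\hat K$ [cf. Elesedy, 2021]. For $K_\oplus$ and $K_\otimes$, the kernel $\hat K$ equals $K_{SD}$ and $K_{TL}$ of Brunner et al. [2011], respectively.

A decision function is a pair $f=(\omega,b)\in\mathcal F:=H\times\mathbb R$. We write $f(z):=\omega(z)+b$ and identify $\omega$ with $(\omega,0)$. Moreover, we put $\hat{\mathcal F}:=\hat H\times\mathbb R$ and
$$\|f\|:=\|\omega\|_H,\qquad \|f\|_J^2:=\sum_{p\in J}\int f(gz_p)^2\,dg.$$

A *loss* is a Borel function $L:\mathbb R\to[0,\infty)$. For $0\le\mu<\infty$, it is *$\mu$-weakly convex* if $L(t)+\mu t^2/2$ is convex. For smooth $L$ this means $L''\ge-\mu$. Given losses $L_p$, training on the symmetric training set is the problem
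$$R(f):=\frac12\|f\|^2+\sum_{p\in J}\int L_p(f(gz_p))\,dg\longrightarrow\min_{f\in\mathcal F}.\tag{A}$$
Training with the symmetric kernel $\hat K$ is the restriction of (A) to $\hat{\mathcal F}$, that is,
$$\frac12\|f\|^2+\sum_{p\in J}L_p(f(z_p))\longrightarrow\min_{f\in\hat{\mathcal F}}.\tag{B}$$
A solution always means a global minimizer, and the optimal value means the infimum.

Finally, let $\lambda$ be the smallest nonnegative constant with
$$\|a\|_J^2\le\lambda\|a\|^2\quad\text{for all }a\in H_-.$$
It is at most $\sum_pK(z_p,z_p)$. In the pairwise case it is the largest eigenvalue of the matrix $((K-\hat K)(z_p,z_q))_{p,q\in J}$. We use the convention $1/0=\infty$.

# 3 Symmetry without Convexity

Subsection 3.1 defines the critical curvature. In Subsection 3.2 we prove that it governs the relation between (A) and (B). Subsection 3.3 gives a simpler description in the pairwise case.

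## 3.1 Substitutes and the Critical Curvature

We first reduce (B) to finite dimensions. Let
$$S:=\operatorname{span}\{\hat K(z_p,\cdot)-\hat K(z_q,\cdot)\mid p,q\in J\},\qquad \mathcal E:=S\times\mathbb R.$$

**Lemma 1.** *For each $w\in\hat{\mathcal F}\setminus\mathcal E$, some element of $\mathcal E$ has the same values at all $z_p$ and a smaller norm. An element of $\mathcal E$ is determined by its values at the $z_p$.*

*Proof.* Projecting the $H$-component onto $S$ preserves all differences $w(z_p)-w(z_q)$. Hence, a change of the bias restores the values. If $(\omega,b)\in\mathcal E$ vanishes at all $z_p$, then $\omega\perp S$. Thus, $\omega=0$ and $b=0$. □

For $a\in H_-$, let $I_p:=[\min_ga(gz_p),\max_ga(gz_p)]$. This interval contains $Pa(z_p)=0$. By Lemma 1, the set
$$\mathcal B_a:=\{w\in\mathcal E\mid w(z_p)\in I_p\text{ for all }p\in J\}$$
is compact. We call a random element $W$ of $\mathcal B_a$ a *substitute* for $a$ if
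$$\mathbb E\,\varphi(W(z_p))\le\int\varphi(a(gz_p))\,dg\tag{1}$$
for all $p\in J$ and all convex $\varphi:\mathbb R\to\mathbb R$. A substitute is *exact* if, for each $p$, the value $W(z_p)$ has the same law as $a(gz_p)$ with Haar distributed $g$. We put
$$D(W):=\|a\|^2-\mathbb E\|W\|^2,\qquad D_J(W):=\|a\|_J^2-\mathbb E\|W\|_J^2.$$

**Lemma 2.** *Let $a\in H_-$. Then $W=0$ is a substitute. Every substitute satisfies $\mathbb EW=0$ and $D_J(W)\ge0$, and it is exact if and only if $D_J(W)=0$. The laws of the substitutes form a weakly compact set on which $D$ and $D_J$ are continuous.*

*Proof.* The first claim is Jensen's inequality. The choices $\varphi(t)=\pm t$ give $\mathbb EW(z_p)=0$ for all $p$, so $\mathbb EW=0$ by Lemma 1. The choice $\varphi(t)=t^2$ gives $D_J(W)\ge0$.

If $D_J(W)=0$, then (1) is an equality for $\varphi(t)=t^2$ and every $p$. For smooth $\psi$ with compact support, both functions $ct^2\pm\psi(t)$ are convex when $c$ is large. Hence, $\mathbb E\psi(W(z_p))=\int\psi(a(gz_p))\,dg$, and $W$ is exact. The converse is clear.

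Finally, (1) defines a weakly closed set of probability measures on the compact set $\mathcal B_a$, and both squared norms are continuous on $\mathcal B_a$. □

We define the *critical curvature* by
$$\mu^*:=\sup\{\mu\ge0\mid\text{every }a\in H_-\text{ has a substitute with }D(W)\ge\mu D_J(W)\}.\tag{2}$$
It depends on the kernel, the group, and the training points. It depends on neither the labels nor the losses.

**Lemma 3.** *We have $\mu^*\ge1/\lambda>0$. The property in (2) holds for every finite $\mu\in[0,\mu^*]$. Moreover, $\mu^*=\infty$ if and only if every $a\in H_-$ has an exact substitute with $D(W)\ge0$.*

*Proof.* The substitute $W=0$ gives the lower bound. The property in (2) passes to smaller $\mu$ since $D_J\ge0$. It passes to limits in $\mu$ by the compactness in Lemma 2.

If $\mu^*=\infty$, choose substitutes with $jD_J(W_j)\le D(W_j)\le\|a\|^2$ for $j\in\mathbb N$. A limit point in law has $D_J=0$ and $D\ge0$. The converse follows from (2). □

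## 3.2 Connecting the Two Training Problems

The following theorem is our main result. The proof of part (d) uses the duality between convex functions and the convex order, a method familiar from marginal problems [Strassen, 1965].

**Theorem 4.** *In the setting of Section 2, the following statements hold.*

*(a) Let $\mu^*=\infty$ and let the losses be arbitrary, or let the losses be $\mu$-weakly convex with $\mu\le\mu^*$. Then (A) and (B) have the same optimal value. In particular, every solution of (B) solves (A).*

*(b) Let $\mu^*=\infty$ and let the losses be arbitrary, or let the losses be $\mu$-weakly convex with $\mu<\mu^*$. Then, for every solution $f$ of (A), there is a random solution $F$ of (B) such that $F(z_p)$ has the law of $f(gz_p)$ for each $p$. If the solutions of (B) differ at most in their bias, then (A) and (B) have the same solutions.*

*(c) If the losses are $\mu$-weakly convex with $\mu<1/\lambda$, then (A) and (B) have the same solutions, without any uniqueness assumption.*

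*(d) For every finite $\mu>\mu^*$ there are Lipschitz continuous, $\mu$-weakly convex losses such that (B) has a unique solution, (A) has a solution, and the optimal value of (A) is strictly smaller. Hence, no solution of (A) is invariant.*

*Proof.* Let $f=(\omega,b)$ with $R(f)<\infty$. Write $f=\bar f+a$ with $\bar f:=(P\omega,b)$ and $a\in H_-$. For a substitute $W$ of $a$, the random function $F:=\bar f+W$ lies in $\hat{\mathcal F}$. Orthogonality and $\mathbb EW=0$ yield
$$\|f\|^2-\mathbb E\|F\|^2=D(W).$$
If the losses are $\mu$-weakly convex, we apply (1) to the convex functions $t\mapsto L_p(\bar f(z_p)+t)+\mu t^2/2$ and sum over $p$. This gives
$$R(f)-\mathbb ER(F)\ge\tfrac12\big(D(W)-\mu D_J(W)\big).\tag{3}$$
If $W$ is exact, then the loss terms cancel for arbitrary losses, and
$$R(f)-\mathbb ER(F)=\tfrac12D(W).\tag{4}$$

(a) Using Lemma 3, choose $W$ with $D(W)\ge\mu^*D_J(W)$ if $\mu^*<\infty$. Otherwise, choose an exact $W$ with $D(W)\ge0$. By (3) or (4), we have $\mathbb ER(F)\le R(f)$. Thus, the optimal value of (B) does not exceed that of (A). The reverse inequality holds because $\hat{\mathcal F}\subseteq\mathcal F$.

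(b) Let $f$ solve (A), and choose $W$ as in (a). Every realization satisfies $R(F)\ge R(f)$, while $\mathbb ER(F)\le R(f)$. Hence, $F$ solves (B) almost surely. If $\mu^*<\infty$, then (3) gives $0\ge(\mu^*-\mu)D_J(W)$. So $W$ is exact in both cases, which proves the claim on the laws. Now (4) shows $D(W)=0$.

If the solutions of (B) differ at most in their bias, the $H$-component of $W$ is almost surely constant. It vanishes because $\mathbb EW=0$. Therefore, $\|a\|^2=D(W)=0$, and $f$ solves (B). The other inclusion follows from (a).

(c) For $W=0$, inequality (3) gives $R(f)-R(\bar f)\ge\frac12(1-\mu\lambda)\|a\|^2$. Hence, every solution of (A) has $a=0$. Together with (a), this proves the claim.

(d) Put $Q(f):=\|f\|^2-\mu\|f\|_J^2$. Since $\mu>\mu^*$, there is an $a\in H_-$ with $\mathbb EQ(W)>Q(a)$ for all substitutes $W$. By Lemma 2, the difference is bounded below by a positive constant.

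For a probability measure $\pi$ on $\mathcal B_a$ and a family $\varphi=(\varphi_p)$ of convex functions on $\mathbb R$, define
$$\mathcal L(\pi,\varphi):=\int\Big(\tfrac12Q(w)+\sum_p\varphi_p(w(z_p))\Big)d\pi(w)-\tfrac12Q(a)-\sum_p\int\varphi_p(a(gz_p))\,dg.$$
If $\pi$ is the law of a substitute $W$, then $\sup_\varphi\mathcal L(\pi,\varphi)=\frac12(\mathbb EQ(W)-Q(a))$. Otherwise, scaling a function that violates (1) shows that the supremum is infinite. Thus, $\min_\pi\sup_\varphi\mathcal L>0$.

By the minimax theorem of Fan [1953], minimum and supremum may be exchanged for a real function that is convex and lower semicontinuous in a variable from a compact convex Hausdorff set, and concave in a variable from a convex set. Here, $\mathcal L$ is affine in each variable and weakly continuous in $\pi$. Hence, there is a single family $\varphi$ such that, for the point masses $\delta_w$,
$$\mathcal L(\delta_w,\varphi)>0\quad\text{for all }w\in\mathcal B_a.\tag{5}$$

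Next, we turn $\varphi$ into losses. Let $\psi_p(t):=\varphi_p(t)-\mu t^2/2+c$, where $c$ makes every $\psi_p$ nonnegative on $I_p$. Let $[t]_p$ be the point of $I_p$ closest to $t$, and define
$$L_p^N(t):=\psi_p([t]_p)+N\operatorname{dist}(t,I_p).$$
These losses are Lipschitz continuous. The function $L_p^N(t)+\mu t^2/2$ is convex on $I_p$ and on both adjacent half lines. If $N$ exceeds the Lipschitz constant of $\psi_p$ on $I_p$, its slope jumps upwards at the endpoints. So $L_p^N$ is $\mu$-weakly convex for large $N$.

Let $R_N$ be the corresponding objective. We have $R_N(a)=R_0(a)$, and (5) states that $R_0>R_0(a)$ on $\mathcal B_a$. Suppose that, for arbitrarily large $N$, some $w_N\in\mathcal E$ satisfies $R_N(w_N)\le R_0(a)$. Then
$$\sum_p\operatorname{dist}(w_N(z_p),I_p)\le R_0(a)/N.$$
By Lemma 1, a subsequence converges to some $w\in\mathcal B_a$. Since $R_0$ is continuous on $\mathcal E$ and $R_0\le R_N$, we get $R_0(w)\le R_0(a)$. This is a contradiction.

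We can therefore fix a large $N$ with $R_N>R_N(a)$ on $\mathcal E$. The function $R_N$ is continuous and coercive on $\mathcal E$, so it has a minimizer $w^*$ there. Put
$$L_p(t):=L_p^N(t)+\varepsilon|t-w^*(z_p)|.$$
By Lemma 1, $w^*$ is the unique solution of (B) for every $\varepsilon>0$. For small $\varepsilon$ we still have $R(a)<R(w^*)$.

Finally, a minimizing sequence of (A) has bounded $H$-components. Its biases are bounded too, since the losses are coercive. A weakly convergent subsequence converges pointwise. Its limit solves (A) by Fatou's lemma and the weak lower semicontinuity of the norm. □

**Remark 5.** In the pairwise case with $L_p(t)=2C\max\{0,1-y_pt\}$, problems (A) and (B) are the primal forms of problems (10) and (11) of Brunner et al. [2011]. Their Theorem 11 thus follows from part (c) with $\mu=0$, and the sets of optimal biases agree as well. Part (c) is the usual averaging argument with a quadratic correction. The other parts require substitutes.

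## 3.3 The Pairwise Case

For pairs, $H_-$ consists of the antisymmetric functions, and it suffices to compare $\bar f+a$ with two symmetric functions $\bar f\pm w$. This resembles the reflection method for symmetry of minimizers [Lopes, 1996]. We say that $w$ is *dominated* by $a$ if $|w(z_p)|\le|a(z_p)|$ for all $p\in J$.

**Theorem 6.** *In the pairwise case, a finite $\mu\ge0$ satisfies $\mu\le\mu^*$ if and only if every $a\in H_-$ dominates some $w\in\hat{\mathcal F}$ with*
$$\|w\|^2-\mu\|w\|_J^2\le\|a\|^2-\mu\|a\|_J^2.\tag{6}$$
*Moreover, $\mu^*=\infty$ if and only if, for every $a\in H_-$, some $w\in\hat{\mathcal F}$ satisfies $\|w\|\le\|a\|$ and $|w(z_p)|=|a(z_p)|$ for all $p\in J$.*

*Proof.* The variable $a(gz_p)$ takes the values $\pm a(z_p)$ with equal probability. Hence, all realizations of a substitute are dominated by $a$. If $D(W)\ge\mu D_J(W)$, then (6) holds in expectation, and so it holds for some realization.

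Conversely, let $w$ be dominated by $a$ and satisfy (6). By Lemma 1 we may assume $w\in\mathcal E$. For convex $\varphi$, the function $\varphi(t)+\varphi(-t)$ is nondecreasing in $|t|$. Thus, $W=\pm w$ with a uniform random sign is a substitute with $D(W)\ge\mu D_J(W)$.

The last claim follows in the same way from Lemma 3, using exact substitutes. □

**Remark 7.** Deciding whether $\mu^*=\infty$ is NP-hard, even for $K_\oplus$ with the linear standard kernel. We reduce from the partition problem [Karp, 1972]. Given positive integers $q_1,\dots,q_N$, it asks for signs $\sigma_p$ with $\sum_p\sigma_pq_p=0$. Let $T:=\sum_pq_p$, and let $e_0,\dots,e_N$ be the unit vectors of $\mathbb R^{N+1}$. Take the training pairs
$$z_p:=(Te_p+q_pe_0,\;Te_p-q_pe_0)\quad(1\le p\le N),\qquad z_0:=(\bar x,\bar x),\quad \bar x:=\frac TN\sum_{p=1}^Ne_p.$$
An antisymmetric function $a=\langle\beta,u-v\rangle$ has the values $a(z_0)=0$ and $a(z_p)=2\beta_0q_p$. For a symmetric function $w=\langle\alpha,u+v\rangle+b$, the value $w(z_0)$ is the mean of $w(z_1),\dots,w(z_N)$. By Theorem 6, $\mu^*=\infty$ therefore forces a partition. Conversely, given a partition, the choice $b=\alpha_0=0$ and $\alpha_p=\beta_0\sigma_pq_p/T$ meets the condition of Theorem 6.

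# 4 The Critical Curvature of Pairwise Kernels

Despite Remark 7, the critical curvature can be found for important kernels. Subsection 4.1 gives cases with $\mu^*=1/\lambda$. In these cases, parts (c) and (d) of Theorem 4 meet at the same threshold. Subsection 4.2 gives cases with $\mu^*=\infty$. Subsection 4.3 treats large training sets.

## 4.1 Direct Sum and Tensor Kernels

Let $\kappa_1\ge\kappa_2\ge\dots$ be the eigenvalues of the matrix $(k(x_i,x_j))$, and let $\tilde\kappa$ be the largest eigenvalue of its centered version. Furthermore, let $\lambda_{ML}$ be the largest eigenvalue of the Gram matrix, on the training pairs, of the metric learning kernel [Vert et al., 2007]
$$K_{ML}:=\tfrac14\big(k(u,u')-k(u,v')-k(v,u')+k(v,v')\big)^2.$$

**Theorem 8.** *Let $J$ be complete, $m\ge2$, and let $k$ be any standard kernel.*

*(a) For $K=K_\oplus$ we have $\mu^*=1/\lambda=2/(m\tilde\kappa)$.*

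*(b) For $K=K_\otimes$ we have $\lambda=\kappa_1\kappa_2/2$. If $\lambda_{ML}<\lambda$, then $\mu^*=2/(\kappa_1\kappa_2)$.*

*Proof.* If $\lambda=0$, then $\mu^*=1/\lambda$ by Lemma 3. For $\lambda>0$, the same equality follows if there is a $\lambda_0<\lambda$ with
$$\|w\|_J^2\le\lambda_0\|w\|^2\quad\text{for all }w\in\hat{\mathcal F}\text{ vanishing at all }(x_i,x_i).\tag{7}$$
Indeed, choose $a\in H_-\setminus\{0\}$ with $\|a\|_J^2=\lambda\|a\|^2$. Since $a(x_i,x_i)=0$, every $w$ dominated by $a$ satisfies (7). For $\mu$ slightly above $1/\lambda$, the left side of (6) is then nonnegative and the right side is negative.

Write $k_i:=k(x_i,\cdot)$, and let $\bar k$ be the mean of the $k_i$.

(a) Every $w\in\hat{\mathcal F}$ has the form $h(u)+h(v)+b$. Thus, $2w(u,v)=w(u,u)+w(v,v)$, and (7) holds with $\lambda_0=0$. The kernel $K-\hat K$ has the feature vectors $(k_i-k_j)/\sqrt2$. Hence, $\lambda$ is the norm of the operator
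$$\frac12\sum_{i<j}(k_i-k_j)\otimes(k_i-k_j)=\frac m2\sum_i(k_i-\bar k)\otimes(k_i-\bar k),$$
which equals $m\tilde\kappa/2$.

(b) On all ordered pairs, the Gram matrix of $K$ is the Kronecker square of $(k(x_i,x_j))$. Its largest eigenvalue on antisymmetric vectors is $\kappa_1\kappa_2$. Since $\sum_{i,j}a(x_i,x_j)^2=2\|a\|_J^2$ for $a\in H_-$, we get $\lambda=\kappa_1\kappa_2/2$.

If $w=(\omega,b)\in\hat{\mathcal F}$ vanishes at all $(x_i,x_i)$, then
$$w(x_i,x_j)=w(x_i,x_j)-\tfrac12w(x_i,x_i)-\tfrac12w(x_j,x_j)=-\big\langle\omega,\tfrac12(k_i-k_j)\otimes(k_i-k_j)\big\rangle.$$
The vectors paired with $\omega$ are feature vectors of $K_{ML}$. So (7) holds with $\lambda_0=\lambda_{ML}$. □

## 4.2 Kernels Which Admit Every Loss

The next proof builds an exact substitute by sorting each orbit. Sorting is a classical tool for Dirichlet forms and, more generally, for submodular functions [see Bach, 2019].

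**Theorem 9.** *Let $G$ be finite, and let $Y\subseteq Z$ be a finite invariant set containing all $z_p$. Suppose that the Gram matrix $\Gamma$ of $K$ on $Y$ is invertible. Put $r:=\Gamma^{-1}\mathbf 1$ and*
$$\Delta:=\Gamma^{-1}-\frac{rr^\top}{\mathbf 1^\top r}.$$
*If no off-diagonal entry of $\Delta$ is positive, then $\mu^*=\infty$.*

*Proof.* Since $\Delta\mathbf 1=0$, the smallest value of $\|f\|^2$ subject to $f|_Y=v$ is
$$\mathcal D(v):=\min_b\,(v-b\mathbf 1)^\top\Gamma^{-1}(v-b\mathbf 1)=v^\top\Delta v=\frac12\sum_{z\ne z'}|\Delta_{zz'}|(v_z-v_{z'})^2.$$
Let $a\in H_-$. For $1\le j\le|G|$ and $z\in Y$, let $v_z^j$ be the $j$-th smallest entry of the family $(a(gz))_{g\in G}$. By the rearrangement inequality,
$$\sum_j(v_z^j-v_{z'}^j)^2\le\sum_{g\in G}(a(gz)-a(gz'))^2.$$
Therefore,
$$\sum_j\mathcal D(v^j)\le\sum_{g\in G}\mathcal D\big(a(g\,\cdot)|_Y\big)\le|G|\,\|a\|^2.$$
Each $v^j$ is invariant. Applying $P$ and then Lemma 1 to its minimal interpolant gives a $w_j\in\mathcal E$ with $w_j(z_p)=v^j_{z_p}$ and $\|w_j\|^2\le\mathcal D(v^j)$. A uniformly chosen $w_j$ is an exact substitute with $D\ge0$. Lemma 3 completes the proof. □

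For example, let $\Gamma=(I+\gamma M)^{-1}$ with $\gamma>0$, where $M$ is the Laplacian of a $G$-invariant graph on $Y$. Then $r=\mathbf 1$, and Theorem 9 applies. For such kernels, parts (a) and (b) of Theorem 4 hold for the ramp loss and the misclassification loss, with any penalty parameter and any number of training points.

The Gaussian kernel shows both extremes on a single training set.

**Corollary 10.** *Let $J$ be complete, with $m\ge2$ distinct examples. Let $K=K_\otimes$ and $k(u,u')=\exp(-\gamma\|u-u'\|^2)$. Then $\mu^*=1/\lambda<\infty$ for all sufficiently small $\gamma>0$, whereas $\mu^*=\infty$ for all sufficiently large $\gamma$.*

*Proof.* As $\gamma\to0$, bounding $\lambda_{ML}$ by the trace gives
$$\lambda_{ML}\le\sum_{i<j}(1-k(x_i,x_j))^2=O(\gamma^2).$$
On the other hand, $\lambda$ is at least the diagonal entry $\frac12(1-k(x_1,x_2)^2)\sim\gamma\|x_1-x_2\|^2$. Hence, Theorem 8(b) applies.

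As $\gamma\to\infty$, the Gram matrix on the set $Y$ of all $m^2$ ordered pairs tends to the identity. The off-diagonal entries of $\Delta$ tend to $-1/m^2$, and Theorem 9 applies. □

Since $1/\lambda\to2$ as $\gamma\to\infty$, averaging alone cannot yield the second conclusion.

## 4.3 Gaussian Kernels and Large Scale Problems

Now we fix an arbitrary bandwidth and let the training set grow. Let $\nu=\nu_1\otimes\dots\otimes\nu_n$ be a product probability measure on $\mathbb R^n$ whose support has interior points. Assume that the empirical measures of $x_1,\dots,x_m$ converge weakly to $\nu$. This holds almost surely for independent samples from $\nu$. After a rotation, it covers every nondegenerate normal distribution.

**Theorem 11.** *Let $K=K_\otimes$ with $k(u,u')=\exp(-\gamma\|u-u'\|^2)$ and any $\gamma>0$. Let $\mu_m^*$ and $\lambda_m$ belong to the complete training set on $x_1,\dots,x_m$. Then $\mu_m^*\lambda_m\to1$.*

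*Proof.* Put $\rho:=\nu\otimes\nu$. For a closed subspace $V\subseteq H$, let
$$\theta(V):=\max\{\|\omega\|_{L^2(\rho)}^2\mid\omega\in V,\ \|\omega\|\le1\}.$$
This is the largest eigenvalue of the compact integral operator given by the kernel of $V$. We have $H=H^1\otimes\dots\otimes H^n$, where $H^c$ is the Gaussian space in the variables $(u_c,v_c)$. For subspaces of $H^c$ we define $\theta$ with the measure $\nu_c\otimes\nu_c$. Then $\theta$ is multiplicative on tensor products.

Firstly, we consider one coordinate. With $s:=(u_c+v_c)/\sqrt2$ and $d:=(u_c-v_c)/\sqrt2$, the kernel of $H^c$ is $h\exp(2\gamma dd')$, where
$$h:=\exp\big(-\gamma((s-s')^2+d^2+d'^2)\big)>0.$$
Let $H_+^c$ and $H_-^c$ consist of the functions that are even and odd in $d$. Let $H_0^c\subseteq H_+^c$ consist of those vanishing for $d=0$. The functions $\sqrt{(2\gamma)^j/j!}\,d^je^{-\gamma d^2}$, $j\ge0$, form an orthonormal basis of the Gaussian space on $\mathbb R$ [Steinwart et al., 2006]. Thus, $H_0^c$, $H_-^c$, and $H_+^c$ have the kernels
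$$h\,(\cosh(2\gamma dd')-1),\qquad h\sinh(2\gamma dd'),\qquad h\cosh(2\gamma dd').$$
We claim that
$$0<\theta(H_0^c)<\theta(H_-^c)<\theta(H_+^c).\tag{8}$$
The first inequality holds because $\{d\ne0\}$ has positive measure. A leading eigenfunction $\psi$ of the first kernel vanishes for $d=0$. Testing the second kernel with $\operatorname{sgn}(d)|\psi|$ gives the second inequality, since $0<\cosh t-1<|\sinh t|$ for $t\ne0$. Testing the third kernel with the absolute value of a leading eigenfunction of the second gives the last inequality, since $|\sinh t|<\cosh t$.

Secondly, for a sign pattern $\sigma\in\{+,-\}^n$, put $H_\sigma:=\bigotimes_cH_{\sigma_c}^c$. Exchanging $u_c$ and $v_c$ for a single $c$ preserves both $K$ and $\rho$. So the spaces $H_\sigma$ are mutually orthogonal in $H$ and in $L^2(\rho)$. The space $H_-$ is the sum of those with an odd number of minus signs. By (8), the value $\theta_*:=\theta(H_-)$ is attained for a pattern with exactly one minus sign, say at $c=1$. Fix a maximizer $a$ in this space with $\|a\|=1$. It vanishes on the hyperplane $\Pi:=\{u_1=v_1\}$.

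Let $V$ consist of the functions in $\hat H$ that vanish on $\Pi$. Since $\Pi$ is preserved by each single exchange, every $H_\sigma$-component of such a function vanishes on $\Pi$. If $\sigma_1=+$, the component lies in $H_0^1\otimes\bigotimes_{c>1}H^c_{\sigma_c}$. If $\sigma_1=-$, a nonzero component has a second minus sign. In both cases, (8) gives a value of $\theta$ below $\theta_*$. Hence,
$$\theta(V)<\theta_*.\tag{9}$$

Thirdly, we pass to the limit. Let $\rho_m$ be the uniform measure on the $m^2$ ordered pairs, so that $\rho_m\to\rho$ weakly. Weak convergence is uniform on uniformly bounded, uniformly Lipschitz families [Dudley, 2002, Theorem 11.3.3]. Thus, $\|f\|_{L^2(\rho_m)}^2\to\|f\|_{L^2(\rho)}^2$ uniformly for $f=(\omega,b)$ with $\|\omega\|\le1$ and $|b|\le1$. Moreover,
$$\|f\|_J^2=\tfrac12m^2\|f\|_{L^2(\rho_m)}^2$$
for every symmetric or antisymmetric $f$ vanishing at all $(x_i,x_i)$. In particular, $2\lambda_m/m^2\to\theta_*$.

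By (9), we can choose $t>1/\theta_*$ with $t\theta(V)\le1$. Suppose that $\mu_m^*\ge2t/m^2$ for infinitely many $m$. Theorem 6 provides functions $w_m=(\omega_m,b_m)\in\hat{\mathcal F}$, dominated by $a$ on the $m$-th training set, with
$$\|w_m\|^2-t\|w_m\|_{L^2(\rho_m)}^2\le1-t\|a\|_{L^2(\rho_m)}^2.$$
Domination implies $\|w_m\|\le1$. Since $w_m(x_1,x_1)=0$, we also have $|b_m|\le1$. A subsequence converges weakly, and hence pointwise and boundedly, to some $w=(\omega,b)\in\hat{\mathcal F}$. It follows that
$$\|w\|^2-t\|w\|_{L^2(\rho)}^2\le1-t\theta_*<0.\tag{10}$$

We have $|w|\le|a|$ at all pairs $(x_i,x_j)$, and by continuity on the support of $\rho$. So $w$ vanishes on a nonempty relatively open subset of $\Pi$. The functions in $H$ are real analytic and tend to zero at infinity. Hence, $w$ vanishes on all of $\Pi$, and $b=0$. Thus, $w\in V$, and (10) contradicts $t\theta(V)\le1$.

We conclude that $\limsup_m\mu_m^*\lambda_m\le t\theta_*$. Letting $t$ decrease to $1/\theta_*$ and using Lemma 3 proves the theorem. □

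# 5 A Single Margin Loss

The losses in Theorem 4(d) are adapted to the given kernel and training set, and they may vary with $p$. Here we prescribe one margin loss instead and let the training set vary. The penalty parameter is absorbed into the loss.

**Theorem 12.** *Let $\ell:\mathbb R\to[0,\infty)$ be continuous and nonincreasing with $\ell(0)>\inf\ell$, and let $\Lambda>0$. In the pairwise case with $L_p(t)=\ell(y_pt)$, the following statements are equivalent.*

*(i) The loss $\ell$ is $(1/\Lambda)$-weakly convex.*

*(ii) Problems (A) and (B) have the same optimal value for all order invariant kernels and labeled training sets with $\lambda\le\Lambda$.*

*(iii) They have the same optimal value for $n=1$, $K=uu'+vv'$, and all labeled training sets with distinct examples and $\lambda\le\Lambda$.*

*In particular, the optimal values agree for all order invariant kernels and all labeled training sets if and only if $\ell$ is convex.*

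*Proof.* Lemma 3 and Theorem 4(a) show that (i) implies (ii), and (iii) is a special case of (ii). Suppose that (i) fails. We may assume $\inf\ell=0$. A continuous midpoint convex function is convex. Hence, there are a $\delta>0$ and a nonempty open interval $U$ with
$$\frac{\ell(t+\delta)+\ell(t-\delta)}2+\frac{\delta^2}{2\Lambda}<\ell(t)\quad\text{for all }t\in U.\tag{11}$$
In the coordinates $s=(u+v)/\sqrt2$ and $d=(u-v)/\sqrt2$, a decision function is $f=\alpha s+\beta d+b$, with $\|f\|^2=\alpha^2+\beta^2$. Problem (B) imposes $\beta=0$ and depends only on the labels and the $s_p$. Furthermore, $\lambda=\sum_pd_p^2$.

Firstly, we choose the $s_p$ so that a solution of (B) has a margin in $U$. Define
$$\Psi(\tau,b):=\tfrac\varepsilon2\tau^2+\ell(\tau+b)+\ell(\tau-b).$$
Choose $T$ large and then $\varepsilon>0$ small, so that $\Psi(T,0)<\ell(0)/2$. On the set $\Sigma:=\{\Psi\le\ell(0)/2\}$, the variable $\tau$ is bounded, and the monotonicity of $\ell$ gives $|b|<\tau$. Thus, $\Sigma$ is compact and $\tau>0$ on $\Sigma$. The open sets $\{(\tau,b)\mid\tau\xi+b\in U\}$, $\xi\in\mathbb R$, therefore cover $\Sigma$. Let $\Xi$ index a finite subcover.

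For $N\in\mathbb N$, put $c:=(\varepsilon N)^{-1/2}$. Take $N$ positive pairs with $s_p=c$ and $N$ negative pairs with $s_p=-c$. For each $\xi\in\Xi$, add one positive pair with $s_p=c\xi$. With $\tau:=c\alpha$, the objective of (B) is
$$N\Psi(\tau,b)+\sum_{\xi\in\Xi}\ell(\tau\xi+b).$$
For large $N$, its value at $(T,0)$ is below $N\ell(0)/2$, and hence below all its values outside $\Sigma$. So the minimum is attained in $\Sigma$. Let $\bar f$ be the corresponding solution. By the choice of $\Xi$, some positive pair $q$ satisfies $\bar f(z_q)\in U$.

Secondly, put $d_q:=\sqrt\Lambda$ and $d_p:=0$ for $p\ne q$. For $f:=\bar f+(\delta/\sqrt\Lambda)d$, inequality (11) states that $R(f)<R(\bar f)$. This strict inequality survives small changes of the $d_p$, which do not affect (B). A generic small change within $\sum_pd_p^2\le\Lambda$ makes all examples distinct. Hence, (iii) fails.

The last assertion follows by letting $\Lambda\to\infty$. □

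The pairs in this proof are disjoint, so their labels come from an actual partition of the examples into classes.

**Remark 13.** The sigmoid loss $\ell(t)=2C/(1+e^t)$ has $\min\ell''=-C/(3\sqrt3)$. Hence, (A) and (B) have the same solutions whenever $C\lambda<3\sqrt3$, and this constant cannot be increased.

The ramp loss $\ell(t)=\min\{1,\max\{0,1-t\}\}$ is not weakly convex, and the gap can be large. Take $K=uu'+vv'$, the positive pair $(0,0)$, and the negative pair $(x,-x)$ with $x>0$. Symmetric functions take the same value on both pairs, so the optimal value of (B) is $1$. In contrast, $f(u,v)=1+(u-v)/x$ has $R(f)=1/2+1/x^2$, and $\min\{f(u,v),f(v,u)\}$ classifies both pairs correctly. Thus, a symmetric training set can make use of information that the symmetric kernel discards.

# 6 Final Remarks

The critical curvature $\mu^*$ is the exact amount of nonconvexity up to which a symmetric training set can always be replaced by a symmetric kernel without changing the optimal value. For direct sum kernels on complete training sets it equals $1/\lambda$, and the same holds asymptotically for Gaussian kernels under product distributions. For regularized Laplacian kernels and sufficiently narrow Gaussian kernels it is infinite.

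Our results concern global minimizers and make no claim about the points found by local solvers. We also do not know whether Theorem 11 remains true without the independence of the coordinates.

# References

F. Bach. Submodular functions: from discrete to continuous domains. *Mathematical Programming*, 175:419–459, 2019.

C. Brunner, A. Fischer, K. Luig, and T. Thies. Pairwise kernels, support vector machines, and the application to large scale problems. Technical Report MATH-NM-04-2011, Technische Universität Dresden, 2011.

C. Brunner, A. Fischer, K. Luig, and T. Thies. Pairwise support vector machines and their application to large scale problems. *Journal of Machine Learning Research*, 13:2279–2292, 2012.

R. Collobert, F. Sinz, J. Weston, and L. Bottou. Trading convexity for scalability. In *International Conference on Machine Learning*, 2006.

H. Duan and G. Montúfar. Understanding learning invariance in deep linear networks. arXiv:2506.13714, 2025.

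R. M. Dudley. *Real Analysis and Probability*. Cambridge University Press, 2002.

B. Elesedy. Provably strict generalisation benefit for invariance in kernel methods. In *Advances in Neural Information Processing Systems*, 2021.

K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47, 1953.

G. Gnecco. Symmetric and antisymmetric properties of solutions to kernel-based machine learning problems. arXiv:1606.08501, 2016.

M. Hue and J.-P. Vert. On learning with kernels for unordered pairs. In *International Conference on Machine Learning*, 2010.

R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

Z. Li, R. Wang, D. Yu, S. S. Du, W. Hu, R. Salakhutdinov, and S. Arora. Enhanced convolutional neural tangent kernels. arXiv:1911.00809, 2019.

O. Lopes. Radial symmetry of minimizers for some translation and rotation invariant functionals. *Journal of Differential Equations*, 124:378–388, 1996.

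S. Mei, T. Misiakiewicz, and A. Montanari. Learning with invariances in random features and kernel models. arXiv:2102.13219, 2021.

O. Nordenfors, F. Ohlsson, and A. Flinth. Optimization dynamics of equivariant and augmented neural networks. arXiv:2303.13458, 2023.

P. Orbanz. Global optimality under amenable symmetry constraints. arXiv:2402.07613, 2024.

I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52:4635–4643, 2006.

V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36:423–439, 1965.

J.-P. Vert, J. Qiu, and W. Noble. A new pairwise kernel for biological network inference with support vector machines. *BMC Bioinformatics*, 8(Suppl 10):S8, 2007.
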